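\documentclass[oneside,english]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.2cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assumption}[thm]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Uad}{\mathbb U}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Optimization-based control in Hilbert spaces]{Optimization-based control by interconnection of semilinear port-Hamiltonian systems in Hilbert spaces}
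\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Preuster, Gernandt and Schaller proved, under a Lyapunov hypothesis, that a fast primal-dual gradient flow can replace exact optimization in model predictive control of finite-dimensional port-Hamiltonian plants. We extend this theorem to three classes of semilinear plants in Hilbert spaces with bounded input operator. We keep their linear prediction model and strongly convex smooth cost, and we weaken their hypothesis to an integral robustness estimate for the ideal feedback. The original controller works for parabolic plants and for plants with compact input operator and nonlinearity. For bounded perturbations of lossless dynamics it can fail: we give a hyperbolic plant for which the loop is unstable at every optimizer speed. One additional skew-adjoint term restores the theorem for this class, at a speed independent of the lossless operator. For linear dissipative plants in the three classes, with the energy as state cost and a bounded input set containing zero in its interior, exponential stabilizability alone yields global asymptotic and local exponential stability, for every horizon and every sufficiently fast optimizer.
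\end{abstract}

\maketitle

\section{Introduction}

Model predictive control (MPC) evaluates its feedback law by solving a finite-horizon optimal control problem (OCP) at the measured state~\cite{GP}. When this is too expensive, one lets an optimization algorithm run alongside the plant and applies its current iterate. For finite-dimensional plants there is an extensive stability theory for such schemes. It includes real-time iterations~\cite{DBS,ZTD}, instant MPC~\cite{YIH}, small-gain analysis of time-distributed optimization~\cite{LNK}, and time-scale separation~\cite{DCN}.

Gernandt and Schaller~\cite{GS} identified the primal-dual gradient flow of a continuous-time OCP as a port-Hamiltonian system (pHs) and coupled it to a finite-dimensional plant. Preuster, Gernandt and Schaller~\cite{PGS} added input constraints and a parameter $\eps$ for the optimizer's time scale. Their main result \cite[Thm.~5.4]{PGS} concerns a plant on $\R^n$ whose ideal MPC loop has a $C^1$ Lyapunov function with at least quadratic decay and a matching gradient bound. For small $\eps$ the interconnection is then locally asymptotically stable. It is globally asymptotically stable if the plant is globally Lipschitz and the Lyapunov function is global and proper. The later papers \cite{vdS,IS} study the flow for more general costs, with a finite-dimensional model and a fixed initial state.

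Plants governed by partial differential equations (PDEs) are named in~\cite{PGS} as a goal for future work. For exact optimization, MPC of PDEs is well developed~\cite{IK,AGW,AK,AR}, and instantaneous control with one gradient step per time step has been analyzed for particular parabolic equations~\cite{HV}. We know of no counterpart of \cite[Thm.~5.4]{PGS} for PDEs. Its proof bounds the velocity of the moving optimum by $|\dot x_p|\le C|x_p|+C|u_p|$, and no such bound holds for an unbounded generator. Singular perturbation arguments are known to succeed for some infinite-dimensional systems and to fail for others~\cite{CP,Marx}.

In this paper we study the controller
\begin{equation}\label{eq:ctrl}
\eps\dot w=(\cJ+\eps\cK)w-\cR(w)-\iota x_p,\qquad u_p=\Pi(\alpha^{-1}B^*\lambda_0).
\end{equation}
Here $w=(x,\lambda,\lambda_0)$ collects the primal and dual variables, $\cJ-\cR$ is the saddle operator of the OCP, and $\Pi$ projects onto the input set. The operator $\cK$ applies a skew-adjoint operator $K$ on the plant's state space to each component of $w$. The choice $K=0$ gives the controller of~\cite{PGS}. If $K$ is the lossless part of the plant, the optimizer runs in a frame that moves with the plant's oscillations. For every $K$, setting $\eps=0$ gives the ideal MPC feedback.

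\smallskip
\noindent\textbf{Contributions and outline.}
Throughout, the input operator is bounded, the prediction model is linear, and the state cost is strongly convex and smooth. Sections~\ref{sec:prelim}--\ref{sec:open} prepare three results.

First, Theorem~\ref{thm:main} extends \cite[Thm.~5.4]{PGS} to three classes of semilinear plants in Hilbert spaces, assuming an integral robustness estimate for the ideal loop. It contains that theorem as a special case. It also gives exponential stability when the estimate is quadratic near zero. For bounded perturbations of a skew-adjoint $K$, the threshold for $\eps$ does not depend on $K$. The key fact is that the solution map of the constrained OCP commutes with $e^{hK}$ up to an error $O(h)$, although the cost and the constraints need have no symmetry (Lemma~\ref{lem:equiv}).

Second, Theorem~\ref{thm:diss} treats linear dissipative plants in these classes, with energy cost and a bounded input set that is a neighborhood of zero. There the hypothesis on the ideal loop can be replaced, for every horizon, by the necessary condition of exponential stabilizability. The resulting global stability goes beyond~\cite{PGS} even on $\R^n$, because the global hypothesis of that paper excludes linear lossless plants (Remark~\ref{rem:lossless}).

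Third, Theorem~\ref{thm:counter} shows that the term $\cK$ cannot be dropped in general. For a field of convected oscillators with small control weight, the controller with $K=0$ is unstable for every $\eps>0$.

\section{Preliminaries and semilinear pHs}\label{sec:prelim}

\subsection{Notation and semigroup facts}
Let $X,U$ be separable real Hilbert spaces. We write $|\cdot|$ for norms of vectors, $\|\cdot\|$ for operator norms, and $\mathbb B_\delta=\{\xi\in X:|\xi|<\delta\}$. A \emph{comparison function} is continuous, strictly increasing and zero at zero. Saying that $A-K$ is bounded means $A=K+A_1$ with $A_1\in L(X)$. Solutions are mild solutions. The constants $c,C>0$ may change from line to line. They do not depend on time or initial data and, in Sections~\ref{sec:ocp}--\ref{sec:closed}, not on $\eps$.

Let $A$ generate a $C_0$-semigroup on a Hilbert space. We use the following facts.
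\begin{enumerate}
\item[(F1)] If $N$ is Lipschitz on bounded sets, then $\dot y=Ay+N(y)$ has unique maximal solutions, and bounded ones are global \cite[Thm.~6.1.4]{Pazy}. For $f\in L^1$, a continuous $y$ solves $\dot y=Ay+f$ if and only if, for all $\phi\in D(A^*)$, the function $\ip y\phi$ is absolutely continuous with derivative $\ip y{A^*\phi}+\ip f\phi$ \cite{Ball}.
\item[(F2)] The product of two commuting $C_0$-semigroups is a $C_0$-semigroup. Its generator is the closure of the sum of their generators \cite[II.2.7]{EN}.
\item[(F3)] If some $e^{tA}$ has distance less than one from the compact operators, then the space splits into a finite-dimensional invariant subspace and a closed invariant subspace on which the semigroup is exponentially stable \cite[Sec.~V.3]{EN}.
\item[(F4)] Let $B$ be bounded. If every initial state of $\dot y=Ay+Bu$ admits a control with $u,y\in L^2(0,\infty)$, then $(A,B)$ is \emph{exponentially stabilizable}, that is, $A+BG$ generates an exponentially stable semigroup for some bounded $G$ \cite[Ch.~9]{CZ}.
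\end{enumerate}

\begin{lem}\label{lem:iter}
Let $\varphi,g\ge0$ be continuous on an interval starting at $0$. Suppose that $\varphi(t+s)\le M\varphi(t)+\int_t^{t+s}g$ for $0\le s\le t_1$, and that $M$ can be replaced by $\frac12$ for $s=t_1$. Then, with $a=(\ln2)/t_1$,
\[
\varphi(t)\le2Me^{-at}\varphi(0)+2\int_0^te^{-a(t-s)}g(s)\,ds .
\]
\end{lem}
\begin{proof}
Write $t=s_0+jt_1$ with $0\le s_0<t_1$. Apply the hypothesis $j$ times with step $t_1$ and once with step $s_0$. Then use $2^{-i}\le2e^{-a(t-s)}$ for $s\ge t-(i+1)t_1$.
\end{proof}

\subsection{Semilinear pHs}
The plant is
\begin{equation}\label{eq:plant}
\dot x_p=A_px_p+F(x_p)+Bu_p,\qquad u_p(t)\in\Uad .
\end{equation}
Here $A_p$ generates a $C_0$-semigroup on $X$, the map $F:X\to X$ is Lipschitz on bounded sets with $F(0)=0$, and $B\in L(U,X)$. The set $\Uad\subset U$ is closed and convex, contains $0$, and has metric projection $\Pi$.

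A pHs $\dot x_p=Jx_p-R(x_p)+Bu_p$ with skew-adjoint $J$ corresponds to $A_p=J$ and $F=-R$. The plants of \cite[Sec.~5]{PGS} correspond to $X=\R^n$, $A_p=0$, $F=J(\nabla H)-R(\nabla H)$ and a box $\Uad$.

\section{The constrained optimality system in Hilbert spaces}\label{sec:ocp}

Let $A$ generate a $C_0$-semigroup on $X$; it may differ from $A_p$. For $T,\alpha>0$ and $\xi\in X$ consider
\begin{equation}\label{eq:ocp}
V(\xi)=\min\int_0^T\ell(x(\tau))+\tfrac\alpha2|u(\tau)|^2\,d\tau\quad\text{s.t.}\quad x'=Ax+Bu,\quad x(0)=\xi,\quad u(\tau)\in\Uad\text{ a.e.}
\end{equation}
As in \cite{PGS}, the following is in force throughout.
\begin{assumption}
The function $\ell:X\to[0,\infty)$ is $\mu$-strongly convex, has an $L$-Lipschitz gradient, and satisfies $\ell(0)=0$.
\end{assumption}

Set $\cX=L^2(0,T;X)$ and $\cW=\cX\times\cX\times X$. We write $w=(x,p)$ with $p=(\lambda,\lambda_0)$. Define $\cG\in L(\cX\times X,\cX)$ by
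\[
\cG(f,\xi)(\tau)=e^{\tau A}\xi+\int_0^\tau e^{(\tau-s)A}f(s)\,ds .
\]
Then $\cG^*g=(\lambda,\lambda(0))$ with $\lambda(\tau)=\int_\tau^Te^{(s-\tau)A^*}g(s)\,ds$. Both operators are injective by (F1). Hence $\cA=\cG^{-1}$ is closed and densely defined, and $\cA^*=(\cG^*)^{-1}$. Put
\[
\cJ=\begin{bmatrix}0&-\cA^*\\ \cA&0\end{bmatrix},\qquad
\cR(w)=\bigl(\nabla\ell(x),\,B\Pi(\alpha^{-1}B^*\lambda),\,0\bigr),\qquad
\cS=\cJ-\cR,\qquad\iota\xi=(0,0,\xi).
\]
The operator $\cJ$ is skew-adjoint. The map $\cR$ is monotone and Lipschitz, and $\cR(0)=0$.

We use the hypocoercive weight of \cite[Thm.~4.2]{PGS}, cf.~\cite{Vil}. Fix $g_0\ge\|\cG\|$ and let
\[
b=g_0\Bigl(L+\frac{\|B\|^2}\alpha\Bigr),\qquad\rho=\min\Bigl\{\frac1{2g_0},\frac{2\mu}{3+b^2}\Bigr\},\qquad
\cP=\begin{bmatrix}I&\rho\cG\\ \rho\cG^*&I\end{bmatrix}.
\]
Then $\frac12I\le\cP\le\frac32I$. The next lemma is the Hilbert space version of \cite[Thms.~3.3, 3.4]{PGS}.

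\begin{lem}\label{lem:S}
For $w_1,w_2\in\cW$ and $w=w_1-w_2=(x,p)$,
\begin{equation}\label{eq:hypo}
\rho(|x|^2-|p|^2)-\ip{\cP w}{\cR(w_1)-\cR(w_2)}\le-\tfrac\rho2|w|^2 .
\end{equation}
The first term equals $\ip{\cP w}{\cJ w}$ if $w\in D(\cJ)$. The map $\cS:D(\cJ)\to\cW$ is bijective, and $\cS^{-1}$ has Lipschitz constant $L_\cS=3/\rho$.

Let $w^\star(\xi)=\cS^{-1}(\iota\xi)=(x^\star,\lambda^\star,\lambda_0^\star)$. Then $x^\star$ and $u^\star=\Pi(\alpha^{-1}B^*\lambda^\star)$ are continuous and form the unique solution of \eqref{eq:ocp}. Moreover,
\begin{equation}\label{eq:subgrad}
V(\xi')\ge V(\xi)-\ip{\lambda_0^\star(\xi)}{\xi'-\xi},\qquad\xi,\xi'\in X .
\end{equation}
\end{lem}
\begin{proof}
For $w\in D(\cJ)$ we have $\ip{\cP w}{\cJ w}=\rho\ip{\cG^*x}{\cA x}-\rho\ip{\cG p}{\cA^*p}=\rho(|x|^2-|p|^2)$. Monotonicity and the Lipschitz bounds of the components of $\cR$ give
\[
\ip{\cP w}{\cR(w_1)-\cR(w_2)}\ge\mu|x|^2-\rho b|x||p|\ge\bigl(\mu-\tfrac{\rho b^2}2\bigr)|x|^2-\tfrac\rho2|p|^2 .
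\]
This proves \eqref{eq:hypo}, and hence $|w_1-w_2|\le L_\cS|\cS(w_1)-\cS(w_2)|$ on $D(\cJ)$.

The operator $-\cS$ is maximally monotone, being a monotone Lipschitz perturbation of a skew-adjoint operator~\cite{Barbu}. So for $g\in\cW$ and $s>0$ there is $w_s$ with $\cS(w_s)=g+sw_s$. Since $|w_s|\le L_\cS(|g|+s|w_s|)$, we get $\cS(w_s)\to g$ as $s\to0$. Thus $w_s$ is Cauchy, and its limit solves $\cS(w)=g$ because $\cJ$ is closed.

The equation $\cS(w^\star)=\iota\xi$ says that $x^\star=\cG(Bu^\star,\xi)$ and $p^\star=-\cG^*\nabla\ell(x^\star)$, which gives continuity. Let $(x,u)$ be admissible with initial value $\xi'$. Then
\[
\ip{\nabla\ell(x^\star)}{x-x^\star}=-\ip{B^*\lambda^\star}{u-u^\star}-\ip{\lambda_0^\star}{\xi'-\xi},\qquad
\ip{\alpha u^\star-B^*\lambda^\star}{u-u^\star}\ge0 .
\]
By convexity, the cost of $(x,u)$ minus that of $(x^\star,u^\star)$ is at least $\frac\alpha2|u-u^\star|^2-\ip{\lambda_0^\star}{\xi'-\xi}$. This yields optimality, uniqueness and \eqref{eq:subgrad}.
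\end{proof}

The ideal MPC feedback is $\kappa(\xi)=u^\star(0)=\Pi(v(\xi))$, where $v(\xi)=\alpha^{-1}B^*\lambda_0^\star(\xi)$. Both $v$ and $\kappa$ are Lipschitz and vanish at $0$.

Suppose that $K$ is skew-adjoint and $A-K$ is bounded. We call a constant \emph{structural} if it depends only on $T,\alpha,\mu,L$ and on upper bounds for $\|B\|$ and $\|A-K\|$. Since $\|e^{\tau A}\|\le e^{|\tau|\|A-K\|}$, we may take $g_0$, $\rho$ and $L_\cS$ structural. Let $\cV(t)$ be the unitary group that applies $e^{tK}$ to each component, pointwise in $\tau$, and let $\cK$ be its generator on $\cW$.

\begin{lem}\label{lem:equiv}
If $K$ is skew-adjoint and $A-K$ is bounded, there is a structural $C$ with
\[
|w^\star(e^{hK}\xi)-\cV(h)w^\star(\xi)|\le Ch|\xi|,\qquad\xi\in X,\quad0\le h\le1 .
\]
\end{lem}
\begin{proof}
We compare both terms with a time shift of the optimal pair. Let $A_1=A-K$ and $w^\star(\xi)=(x,\lambda,\lambda(0))$. Since $-A^*=K-A_1^*$, we have $x(0)=\xi$, $\lambda(T)=0$ and
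\[
x'=Kx+A_1x+B\Pi(\alpha^{-1}B^*\lambda),\qquad\lambda'=K\lambda-A_1^*\lambda+\nabla\ell(x).
\]
Both equations have the same unbounded part $K$. The remaining terms are globally Lipschitz and vanish at zero. Hence $(x,\lambda)$ extends as a solution to $[0,T+1]$. As $|\lambda(0)|\le L_\cS|\xi|$, Gronwall's inequality bounds it by $C|\xi|$. Variation of constants now gives
\begin{equation}\label{eq:shift}
|x(\tau+h)-e^{hK}x(\tau)|+|\lambda(\tau+h)-e^{hK}\lambda(\tau)|\le Ch|\xi|,\qquad0\le\tau\le T .
\end{equation}
In particular $|\lambda(T+h)|\le Ch|\xi|$. Define
\[
\hat x(\tau)=x(\tau+h),\qquad\hat\lambda(\tau)=\lambda(\tau+h)-e^{(T-\tau)A^*}\lambda(T+h),\qquad\hat w=(\hat x,\hat\lambda,\hat\lambda(0)).
\]
Then $(\hat\lambda,\hat\lambda(0))=-\cG^*\nabla\ell(\hat x)$. Therefore $\hat w\in D(\cJ)$ and
\[
\cS(\hat w)=\bigl(0,\;B\Pi(\alpha^{-1}B^*\lambda(\cdot+h))-B\Pi(\alpha^{-1}B^*\hat\lambda),\;x(h)\bigr).
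\]
By \eqref{eq:shift}, both $|\cS(\hat w)-\iota e^{hK}\xi|$ and $|\hat w-\cV(h)w^\star(\xi)|$ are at most $Ch|\xi|$. The claim follows because $\cS^{-1}$ is Lipschitz.
\end{proof}

\section{Well-posedness and tracking of the open-loop optimizer dynamics}\label{sec:open}

In this section either $K=0$ and $A$ is any generator, or $K$ is skew-adjoint and $A-K$ is bounded. In the second case all constants are structural. Put $\cD=D(\cJ)\cap D(\cK)$ and $\eta=\rho/6$.

\begin{lem}\label{lem:contr}
The operator $\eps^{-1}\cJ+\cK$ on $\cD$ has a skew-adjoint closure $\cL_\eps$. There is $\eps_0>0$, with $\eps_0=\infty$ if $K=0$, such that the following holds for $\eps<\eps_0$. If $\dot w_i=\cL_\eps w_i-\eps^{-1}\cR(w_i)+g_i$ with $g_i\in L^1_{\rm loc}$, $i=1,2$, then $w=w_1-w_2$ satisfies
\begin{equation}\label{eq:contr}
|w(t)|\le2e^{-\eta t/\eps}|w(0)|+2\int_0^te^{-\eta(t-s)/\eps}|g_1(s)-g_2(s)|\,ds .
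\end{equation}
\end{lem}
\begin{proof}
Let first $A-K$ be bounded, and let $\cJ_K$ be defined like $\cJ$ with $K$ in place of $A$. Then $\cJ-\cJ_K$ is bounded and skew-adjoint. The group $\cV$ commutes with $\cJ_K^{-1}$, hence with the unitary group of $\cJ_K$. By (F2) and Stone's theorem, $\eps^{-1}\cJ_K+\cK$ has a skew-adjoint closure, and so does $\eps^{-1}\cJ+\cK$.

For $0\le h\le1$ we have $\|e^{hK}-e^{hA}\|\le Ch$, and $e^{hA}$ commutes with $e^{\tau A}$. Hence $\|\cG\cV(h)-\cV(h)\cG\|\le Ch$. Since $\ip{\cP w}w=|w|^2+2\rho\ip x{\cG p}$, this implies
\[
|\ip{\cP\cV(h)w}{\cV(h)w}-\ip{\cP w}w|\le Ch|w|^2 .
\]
Letting $h\to0$ gives $|\ip{\cP w}{\cK w}|\le c_0|w|^2$ on $D(\cK)$ with a structural $c_0$. If $K=0$, this holds with $c_0=0$, and $\cL_\eps=\eps^{-1}\cJ$.

In both cases the form $\ip{\cP w}{\cL_\eps w}$ extends from the core $\cD$ to a bounded quadratic form $Q$ on $\cW$, with $Q(w)\le\eps^{-1}\rho(|x|^2-|p|^2)+c_0|w|^2$. Classical solutions of $\dot w=\cL_\eps w+f$ satisfy $\frac12\frac d{dt}\ip{\cP w}w=Q(w)+\ip{\cP w}f$. By density, the integrated identity holds for all mild solutions with $f\in L^1_{\rm loc}$.

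Let $\eps<\eps_0=\rho/(4c_0)$ and $N=\ip{\cP w}w^{1/2}$. By \eqref{eq:hypo}, almost everywhere,
\[
\tfrac12(N^2)'\le-\tfrac\rho{4\eps}|w|^2+\ip{\cP w}{g_1-g_2}\le-\tfrac\eta\eps N^2+\sqrt{3/2}\,N|g_1-g_2| .
\]
Integration and $\frac12I\le\cP\le\frac32I$ give \eqref{eq:contr}.
\end{proof}

We read the first equation in \eqref{eq:ctrl} as
\begin{equation}\label{eq:opt}
\dot w=\cL_\eps w-\eps^{-1}\bigl(\cR(w)+\iota x_p\bigr).
\end{equation}
It is an incrementally monotone pHs in the sense of \cite[Def.~2.1]{PGS}. Since $\cR$ is globally Lipschitz, it has a unique solution for every continuous input $x_p$ and every initial value. The next estimate involves no derivative of $x_p$.

\begin{thm}\label{thm:track}
Let $\eps<\eps_0$, let $x_p$ be continuous, and let $w$ solve \eqref{eq:opt}. Put
\[
E=|w-w^\star(x_p)|,\qquad m_\eps(h)=\tfrac\eta\eps e^{-\eta h/\eps},\qquad
\Delta(t,h)=|x_p(t)-e^{hK}x_p(t-h)|\quad(h\le t),
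\]
and $\Delta(t,h)=\Delta(t,t)$ for $h>t$. Then
\begin{equation}\label{eq:track}
E(t)\le2e^{-\eta t/\eps}E(0)+C\int_0^\infty m_\eps(h)\Delta(t,h)\,dh+C\eps|x_p(t)| .
\end{equation}
\end{thm}
\begin{proof}
Fix $t$. For $s\in[0,t]$ let $\xi(s)=e^{(s-t)K}x_p(t)$ and $y(s)=w^\star(\xi(s))$. By Lemma~\ref{lem:equiv}, the map $s\mapsto\cV(-s)y(s)$ has Lipschitz constant $C|x_p(t)|$; for $K=0$ it is constant. Thus $g(s)=\cV(s)\frac d{ds}[\cV(-s)y(s)]$ exists almost everywhere, and $|g|\le C|x_p(t)|$. For $\phi\in\cD$, the identity $\cJ y=\cR(y)+\iota\xi$ gives
\[
\tfrac d{ds}\ip y\phi=\ip g\phi-\ip y{\cK\phi}=-\ip y{\cL_\eps\phi}+\ip{g-\eps^{-1}(\cR(y)+\iota\xi)}\phi .
\]
As $\cD$ is a core for $\cL_\eps^*=-\cL_\eps$, (F1) shows that $\dot y=\cL_\eps y-\eps^{-1}(\cR(y)+\iota\xi)+g$.

Apply \eqref{eq:contr} to $w$ and $y$. We have $y(t)=w^\star(x_p(t))$ and
\[
|x_p(t-h)-\xi(t-h)|=\Delta(t,h),\qquad|w(0)-y(0)|\le E(0)+L_\cS\Delta(t,t).
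\]
Together with $e^{-\eta t/\eps}=\int_t^\infty m_\eps$, this yields \eqref{eq:track}.
\end{proof}

\section{Closed-loop: Suboptimal MPC of infinite-dimensional plants}\label{sec:closed}

The interconnection has state $z=(x_p,w)\in X\times\cW$ and initial value $z_0=(x_0,w_0)$. It reads
\begin{equation}\label{eq:loop}
\dot x_p=A_px_p+F(x_p)+B\Pi(\alpha^{-1}B^*\lambda_0),\qquad\dot w=\cL_\eps w-\eps^{-1}\bigl(\cR(w)+\iota x_p\bigr).
\end{equation}
By (F1) it has unique maximal solutions. Our hypothesis concerns the ideal loop with an error $d$ entering before the projection,
\begin{equation}\label{eq:ideal}
\dot y=A_py+F(y)+B\Pi(v(y)+d).
\end{equation}

\begin{assumption}\label{ass:main}
There are $\delta\in(0,\infty]$, constants $c_F,\gamma>0$, a comparison function $r$ on $[0,\delta)$, a convex comparison function $\psi$ on $[0,\infty)$, and a function $\vartheta:\mathbb B_\delta\to[0,\infty)$ that vanishes and is continuous at $0$, with the following properties. We have $|F(\xi)|\le c_F|\xi|$ on $\mathbb B_\delta$. Every solution of \eqref{eq:ideal} with continuous $d$ that stays in $\mathbb B_\delta$ on $[0,t]$ satisfies
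\begin{equation}\label{eq:robust}
r(|y(t)|)+\int_0^t\psi(|y|)\le\vartheta(y(0))+\int_0^t\psi(\gamma|d|).
\end{equation}
\end{assumption}
We say that the assumption holds \emph{quadratically} if, in addition, $\vartheta(\xi)\le C|\xi|^2$, $r(s)\ge cs^2$ and $cs^2\le\psi(s)\le Cs^2$ for small arguments.

\begin{lem}\label{lem:suff}
\begin{enumerate}
\item[(i)] Let $X=\R^n$, and let $F$ be globally Lipschitz if $\delta=\infty$. Suppose, as in \cite[Assumption~5.1]{PGS}, that $\vartheta\in C^1(\mathbb B_\delta)$, $\vartheta(0)=0$ and
\begin{equation}\label{eq:PGS}
\vartheta\ge r(|\cdot|),\qquad\ip{\nabla\vartheta}{A_p\cdot{}+F+B\kappa}\le-\psi_p\le-c|\cdot|^2,\qquad|B^*\nabla\vartheta|^2\le\zeta_1\psi_p
\end{equation}
for comparison function $r$, a function $\psi_p$ and $c,\zeta_1>0$. Then Assumption~\ref{ass:main} holds with these $\delta,r,\vartheta$.
\item[(ii)] Let $F_1$ be Lipschitz on bounded sets with $F(\xi)-F_1(\xi)=o(|\xi|)$. If $\dot y=A_py+F_1(y)+B\kappa(y)$ is locally exponentially stable at $0$, then Assumption~\ref{ass:main} holds quadratically for all small $\delta$.
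\end{enumerate}
\end{lem}
\begin{proof}
(i) Along \eqref{eq:ideal} we have $\frac d{dt}\vartheta\le-\psi_p+\sqrt{\zeta_1\psi_p}\,|d|\le-\frac c2|y|^2+\frac{\zeta_1}2|d|^2$. Take $\psi(s)=cs^2/2$ and $\gamma^2=\zeta_1/c$.

(ii) Let small solutions of the loop with $F_1$ be bounded by $Me^{-a_1t}$ times their initial norm, and choose $t_1$ with $Me^{-a_1t_1}\le\frac14$. Compare a solution $y$ of \eqref{eq:ideal} in $\mathbb B_\delta$ with the solution of that loop starting at $y(t)$. For small $\delta$, Gronwall's inequality gives
\[
|y(t+s)|\le\bigl(Me^{-a_1s}+\tfrac14\bigr)|y(t)|+C\int_t^{t+s}|d|,\qquad0\le s\le t_1 .
\]
Lemma~\ref{lem:iter} and Young's convolution inequality yield $|y(t)|^2+\int_0^t|y|^2\le C|y(0)|^2+C\int_0^t|d|^2$.
\end{proof}

We consider three classes of plants and controllers.
\begin{enumerate}
\item[(a)] $K$ is skew-adjoint, and $A_p-K$ and $A-K$ are bounded.
\item[(b)] $K=0$, and $t\mapsto e^{tA_p}$ is continuous in operator norm on $(0,\infty)$.
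\item[(c)] $K=0$, $B$ is compact, and $\{F(\xi)/|\xi|:0<|\xi|<\delta\}$ is relatively compact.
\end{enumerate}
Class (a) contains wave, beam and Schr\"odinger equations with bounded damping. Class (b) contains all analytic semigroups. Class (c) contains every linear plant with finitely many inputs. In (b) and (c) the model generator $A$ is arbitrary.

For a measure $\nu$ on $[0,\infty)$ write $(\nu*\varphi)(t)=\int_{[0,t]}\varphi(t-s)\,\nu(ds)$.

\begin{lem}\label{lem:error}
Let Assumption~\ref{ass:main} and one of (a)--(c) hold. For small $\eps$ there is a positive measure $\nu_\eps$ of mass $\theta(\eps)$, with $\theta(\eps)\to0$ as $\eps\to0$, such that solutions of \eqref{eq:loop} satisfy
\begin{equation}\label{eq:error}
E\le b_\eps+\nu_\eps*(E+|x_p|)
\end{equation}
as long as $x_p$ stays in $\mathbb B_\delta$. The function $b_\eps$ depends on $z_0$. It satisfies $0\le b_\eps(t)\le Ce^{-at}|z_0|$ with $a>0$ independent of $\eps$ and $z_0$, and $b_\eps(t)\to0$ as $\eps\to0$ for each $t>0$.
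\end{lem}
\begin{proof}
Put $\varphi=E+|x_p|$. Then $|u_p|\le C\varphi$ and $E(0)\le C|z_0|$. The first term of \eqref{eq:track} is included in $b_\eps$. The last term contributes an atom of mass $C\eps$ at $0$ to $\nu_\eps$. It remains to estimate $\Delta$.

\emph{Case (a).} We have $\dot x_p=Kx_p+f$ with $|f|\le C\varphi$. Hence $\Delta(t,h)\le C\int_{(t-h)_+}^t\varphi$ and
\[
\int_0^\infty m_\eps(h)\Delta(t,h)\,dh\le C\int_0^te^{-\eta s/\eps}\varphi(t-s)\,ds .
\]
So for $\eps<\min\{\eps_0,\eta\}$ the claim holds with $a=1$ and $\theta(\eps)\le C\eps$. Here $C$ depends only on structural constants, $c_F$ and $\|A_p-K\|$.

\emph{Cases (b) and (c): a decomposition.} We show that
\begin{equation}\label{eq:decomp}
\dot x_p=A_0x_p+f,\qquad f(t)\in\varphi(t)\,\cC,
\end{equation}
where $S(t)=e^{tA_0}$ satisfies $\|S(t)\|\le Me^{-at}$, the set $\cC\subset X$ is bounded, and the maps $S(\cdot)\xi$, $\xi\in\cC$, are equicontinuous at every $t>0$. In case (b), take $A_0=A_p-\omega I$ with large $\omega$, and let $\cC$ be a ball.

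In case (c), fix $\delta'\in(0,\delta)$. Choose $R_0\in(0,\delta')$ with $\vartheta(\xi)<r(\delta')$ for $|\xi|\le R_0$, and $R_1\in(0,R_0)$ with $\vartheta(\xi)\le r(R_0/2)$ for $|\xi|\le R_1$. Let $y$ solve \eqref{eq:ideal} with $d=0$ and $|y(0)|\le R_0$. By \eqref{eq:robust}, it stays in $\mathbb B_{\delta'}$ and enters $\mathbb B_{R_1}$ before $t_1=1+r(\delta')/\psi(R_1)$. Applying \eqref{eq:robust} from such a time on gives $|y(t_1)|\le R_0/2$. Moreover,
\[
y(t_1)-e^{t_1A_p}y(0)=\int_0^{t_1}e^{(t_1-s)A_p}\bigl(F(y)+B\kappa(y)\bigr)\,ds
\]
lies in a compact set independent of $y(0)$, because the integrand does. Hence $\|(I-P)e^{t_1A_p}\|<1$ for some orthogonal projection $P$ of finite rank. Let $P_0$ be the projection onto the finite-dimensional subspace in (F3), along its invariant complement. For large $\omega$, the operator $A_0=A_p-\omega P_0$ generates an exponentially stable semigroup. Now $f=\omega P_0x_p+F(x_p)+Bu_p$ satisfies \eqref{eq:decomp} with a compact $\cC$, and compactness gives equicontinuity.

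\emph{Cases (b) and (c): the estimate.} Set $S(s)=0$ for $s<0$, and let $k_h(s)=\sup_{\xi\in\cC}|(S(s)-S(s-h))\xi|$. The norms $\|k_h\|_{L^1(0,\infty)}$ are bounded. They tend to $0$ as $h\to0$, by dominated convergence. From \eqref{eq:decomp},
\[
\Delta(t,h)\le|S(t)x_0-S((t-h)_+)x_0|+\int_0^tk_h(s)\varphi(t-s)\,ds .
\]
Integrate against the probability density $m_\eps$, which concentrates at $h=0$. The second term contributes a kernel of mass $C\int m_\eps(h)\|k_h\|_{L^1}\,dh\to0$. The first term is at most $2Me^{-at}e^{ah}|x_0|$, so its average is at most $4Me^{-at}|x_0|$ when $\eta/\eps\ge2a$. This average also tends to $0$ as $\eps\to0$, by strong continuity. We include it in $b_\eps$.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass:main} and one of (a)--(c) hold. Then there is $\eps^\star>0$ such that, for $0<\eps<\eps^\star$, the origin of \eqref{eq:loop} has the following properties.
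\begin{enumerate}
\item[(i)] It is locally asymptotically stable and attracts a ball independent of $\eps$.
\item[(ii)] It is globally asymptotically stable if $\delta=\infty$ and $r$ is unbounded.
\item[(iii)] It is locally exponentially stable, with constants independent of $\eps$, if Assumption~\ref{ass:main} holds quadratically.
\end{enumerate}
Moreover, each $z_0\in\mathbb B_\delta\times\cW$ with $\vartheta(x_0)<\sup r$ is attracted once $\eps$ is below a threshold depending on $z_0$. In case (a), $\eps^\star$ depends only on $T,\alpha,\mu,L,c_F,\gamma$ and upper bounds for $\|B\|$, $\|A-K\|$ and $\|A_p-K\|$.
\end{thm}
\begin{proof}
Let $\Gamma=\max\{1,\gamma\|B\|/\alpha\}$. Choose $\eps^\star$ so that Lemma~\ref{lem:error} applies and $\Gamma\theta(\eps)\le\frac14$ for $\eps<\eps^\star$. In case (a), the proof of that lemma shows the stated dependence.

The plant state solves \eqref{eq:ideal} with $d=\alpha^{-1}B^*(\lambda_0-\lambda_0^\star(x_p))$, and $\gamma|d|\le\Gamma E$. Suppose that $x_p$ stays in $\mathbb B_\delta$ on $[0,t]$. Write \eqref{eq:error} as
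\[
\Gamma E\le\tfrac12(2\Gamma b_\eps)+\nu_\eps*(\Gamma E)+(\Gamma\nu_\eps)*|x_p| .
\]
The weights on the right have total mass at most one, and $\psi(0)=0$. Jensen's inequality therefore gives
\[
\psi(\Gamma E)\le\tfrac12\psi(2\Gamma b_\eps)+\nu_\eps*\psi(\Gamma E)+(\Gamma\nu_\eps)*\psi(|x_p|).
\]
Put $I_\eps=\int_0^\infty\psi(2\Gamma b_\eps)$. Convexity gives $\psi(2\Gamma b_\eps(s))\le e^{-as}\psi(C|z_0|)$. Hence $I_\eps\le\psi(C|z_0|)/a$, and $I_\eps\to0$ as $\eps\to0$ for fixed $z_0$. Integrating over $[0,t]$ and then using \eqref{eq:robust}, we obtain
\begin{equation}\label{eq:key}
\int_0^t\psi(\Gamma E)\le I_\eps+\tfrac13\int_0^t\psi(|x_p|),\qquad
r(|x_p(t)|)+\tfrac23\int_0^t\psi(|x_p|)\le\vartheta(x_0)+I_\eps .
\end{equation}
In addition, \eqref{eq:error} and Lemma~\ref{lem:S} imply
\begin{equation}\label{eq:sup}
\sup_{[0,t]}E\le C|z_0|+\sup_{[0,t]}|x_p|,\qquad|w|\le E+L_\cS|x_p| .
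\end{equation}

Assume that $x_0\in\mathbb B_\delta$ and
\begin{equation}\label{eq:basin}
\vartheta(x_0)+I_\eps<\sup r .
\end{equation}
Then \eqref{eq:key} gives $|x_p|\le r^{-1}(\vartheta(x_0)+I_\eps)<\delta$, so $x_p$ never leaves $\mathbb B_\delta$. By \eqref{eq:sup} the solution is bounded, hence global. These bounds tend to $0$ as $z_0\to0$, uniformly in $\eps$, which proves Lyapunov stability.

By \eqref{eq:key}, the function $\psi(|x_p|)+\psi(E)$ is integrable on $[0,\infty)$. Thus $z(t_j)\to0$ along some sequence of times. Since \eqref{eq:loop} is autonomous and the origin is stable, $z(t)\to0$.

Condition \eqref{eq:basin} holds on a ball independent of $\eps$. It holds everywhere under the hypotheses of (ii). It holds for small $\eps$ whenever $\vartheta(x_0)<\sup r$. This proves all assertions except (iii).

For (iii) we use Datko's classical argument. For small $z_0$, \eqref{eq:key} and \eqref{eq:sup} give $\sup|z|^2+\int_0^\infty|z|^2\le C_1|z_0|^2$. After shrinking the ball of initial values, this applies at every initial time. Hence
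\[
t|z(t)|^2\le C_1\int_0^t|z(s)|^2\,ds\le C_1^2|z_0|^2 .
\]
So the norm is at least halved over each interval of length $4C_1^2$.
\end{proof}

Taking $X=\R^n$ and $K=0$ and using Lemma~\ref{lem:suff}(i), we recover both the local and the global statement of \cite[Thm.~5.4]{PGS}.

\subsection{Global stability of dissipative plants for every horizon}

\begin{rem}\label{rem:lossless}
Let $X=\R^n$, $F=0$, $A_p^\top=-A_p$, and let $\Uad$ be bounded. Then \eqref{eq:PGS} cannot hold with $\delta=\infty$. Indeed, it would give $\ip{\nabla\vartheta(\xi)}{A_p\xi}\le-\psi_p+C\sqrt{\psi_p}\le-1$ on all large spheres. The free motion stays on such a sphere, which contradicts $\vartheta\ge0$.
\end{rem}

Assumption~\ref{ass:main} does cover these plants, because $\psi$ may grow linearly. We use the Huber function, $\chi(s)=s^2/2$ for $s\le1$ and $\chi(s)=s-\frac12$ for $s\ge1$. It is convex, and for $k\ge1$ it satisfies
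\begin{equation}\label{eq:huber}
k\chi(s)\le\chi(ks)\le k^2\chi(s),\qquad\chi(s+s')\le2\chi(s)+2\chi(s').
\end{equation}
In unconstrained MPC it is known that short horizons can suffice when the stage cost has no overshoot \cite{GP,AGW}. The next result applies this idea with input bounds and optimizer dynamics.

\begin{thm}\label{thm:diss}
Let $A_p=A$ generate a contraction semigroup, let $F=0$ and $\ell=\frac12|\cdot|^2$, and let $\Uad$ be bounded with $0$ in its interior. Let $T,\alpha>0$ be arbitrary, and let one of (a)--(c) hold. The following are equivalent.
\begin{enumerate}
\item[(i)] The pair $(A,B)$ is exponentially stabilizable.
\item[(ii)] Assumption~\ref{ass:main} holds with $\delta=\infty$, $r=\psi=\chi$ and $\vartheta=C|\cdot|^2$.
\item[(iii)] For all small $\eps>0$, the origin of \eqref{eq:loop} is globally asymptotically stable and locally exponentially stable.
\end{enumerate}
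\end{thm}
\begin{proof}
Theorem~\ref{thm:main} shows that (ii) implies (iii). Under (iii), every small initial state of the plant admits a control with $u_p,x_p\in L^2(0,\infty)$. Scaling and (F4) give (i).

Assume (i). Let $S(t)=e^{tA}$ and define
\[
q(\xi)^2=\tfrac12\int_0^T|\xi|^2-|S(s)\xi|^2\,ds,\qquad
g_\xi(\tau)=\int_\tau^TB^*S(s-\tau)^*S(s)\xi\,ds,\qquad
n(\xi)=q(\xi)+\int_0^T|g_\xi| .
\]
Then $n$ is a continuous seminorm on $X$.

\emph{Step 1: $T\ell(\xi)-V(\xi)\ge c\chi(n(\xi))$.} The cost of a control $u$ is at most
\[
T\ell(\xi)-q(\xi)^2+\int_0^T\ip{g_\xi}u+C\int_0^T|u|^2 .
\]
Take $u=-\beta g_\xi/\max\{1,|g_\xi|\}$, pointwise in $\tau$. For a small $\beta>0$ independent of $\xi$, this control is admissible, and the two integrals sum to at most $-\frac\beta2\int_0^T\chi(|g_\xi|)$. Jensen's inequality and \eqref{eq:huber} prove the claim.

\emph{Step 2: dissipation of $V$.} Let $(x^\star,u^\star)$ be optimal for $\xi$, and let $\tau_0$ minimize $\ell(x^\star(\cdot))$ on $[0,T]$. Switching off the control after $\tau_0$ does not increase the cost, since $S$ is contractive. By uniqueness, $u^\star=0$ after $\tau_0$. So the minimum is also attained at $T$, and
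\begin{equation}\label{eq:terminal}
\ell(x^\star(T))\le V(\xi)/T .
\end{equation}
Shifting $u^\star$ by $h$ and extending it by zero gives
\[
V(x^\star(h))\le V(\xi)+h\bigl(\ell(x^\star(T))-\ell(\xi)-\tfrac\alpha2|\kappa(\xi)|^2\bigr)+o(h).
\]
Let $y$ solve \eqref{eq:ideal}, and put $u=\Pi(v(y)+d)$. Fix $t$, take $\xi=y(t)$, and evaluate $u,d,v,\kappa$ at this instant. Then $y(t+h)-x^\star(h)=hB(u-\kappa)+o(h)$. By \eqref{eq:subgrad} at the point $y(t+h)$ and continuity of $\lambda_0^\star$,
\[
V(y(t+h))\le V(x^\star(h))+h\alpha\ip v{\kappa-u}+o(h).
\]
The projection inequality $\ip{v+d-u}{\kappa-u}\le0$ implies
\[
\ip v{\kappa-u}-\tfrac12|\kappa|^2\le-\tfrac12|u|^2-\tfrac12|u-\kappa|^2+\ip d{u-\kappa}\le-\tfrac12|u|^2+C\chi(|d|),
\]
where we used $|u-\kappa|\le\min\{|d|,\operatorname{diam}\Uad\}$. With \eqref{eq:terminal} and Step~1, the upper right Dini derivative of $V(y)$ is at most $-c\chi(n(y))-\frac\alpha2|u|^2+C\chi(|d|)$. The function $V$ is continuous by \eqref{eq:subgrad}, and $0\le V\le T\ell$. Hence
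\begin{equation}\label{eq:Vdiss}
\int_0^t\chi(n(y))+|u|^2\le C|y(0)|^2+C\int_0^t\chi(|d|).
\end{equation}

\emph{Step 3: there is $t_1>0$ such that}
\begin{equation}\label{eq:detect}
|S(t_1)\xi|\le\tfrac12|\xi|+C\int_0^{t_1}n(S(t)\xi)\,dt,\qquad\xi\in X .
\end{equation}
Otherwise there are unit vectors $\xi_j$ such that $y_j(t)=S(t)\xi_j$ satisfies $|y_j(j)|>\frac12$ and $\int_0^jn(y_j)<1/j$. The functions $|y_j|^2$ are nonincreasing. By Helly's theorem we may assume that they converge pointwise to a nonincreasing function $e_\infty\ge\frac14$. Since $q(y_j)\to0$ in $L^1_{\rm loc}$, we get $\int_0^Te_\infty(t)-e_\infty(t+s)\,ds=0$ for almost all $t$. Thus $e_\infty$ is constant on $(0,\infty)$.

Every contraction $Z$ satisfies $|Z^*Z\xi-\xi|^2\le|\xi|^2-|Z\xi|^2$. Consequently,
\begin{equation}\label{eq:almost}
S(s)^*y_j(t+s)-y_j(t)\to0\quad\text{boundedly, for }t>0,\ s\ge0 .
\end{equation}
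It follows that $g_{y_j(t)}(\tau)-(T-\tau)B^*y_j(t+\tau)\to0$ boundedly. For every $N>T$ we conclude that
\[
\frac{T^2}2\int_T^N|B^*y_j|\le\int_0^N\!\!\int_0^T(T-\tau)|B^*y_j(t+\tau)|\,d\tau\,dt\to0 .
\]
By (i) there are $G$ and $t_2$ with $\|e^{t_2(A+BG)}\|\le\frac18$. For $\tilde y_j(t)=e^{t(A+BG)}y_j(T)$, variation of constants gives
\[
\tfrac18\ge\ip{\tilde y_j(t_2)}{y_j(T+t_2)}=|y_j(T+t_2)|^2+\int_0^{t_2}\ip{G\tilde y_j(t)}{B^*S(t_2-t)^*y_j(T+t_2)}\,dt .
\]
The integral tends to $0$ by \eqref{eq:almost} and the preceding limit. Hence $e_\infty\le\frac18$ on $(0,\infty)$, a contradiction.

\emph{Step 4.} We have $|y(t+s)-S(s)y(t)|\le\|B\|\int_t^{t+s}|u|$. Together with \eqref{eq:detect}, this verifies the hypothesis of Lemma~\ref{lem:iter} for $\varphi=|y|$, $M=1$ and $g=C(n(y)+|u|)$. Apply Jensen's inequality to its conclusion, with the weights $e^{-at}$ and $ae^{-a(t-s)}ds$. By \eqref{eq:huber},
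\[
\chi(|y(t)|)\le Ce^{-at}|y(0)|^2+C\int_0^te^{-a(t-s)}\bigl(\chi(n(y))+|u|^2\bigr)\,ds .
\]
Now \eqref{eq:Vdiss} gives $\chi(|y(t)|)+\int_0^t\chi(|y|)\le C|y(0)|^2+\gamma\int_0^t\chi(|d|)$ for some $\gamma\ge1$. Since $\gamma\chi(s)\le\chi(\gamma s)$, this is (ii).
\end{proof}

\section{Hyperbolic examples}

\subsection{A semilinear wave equation}
Let $\Omega\subset\R^3$ be a smooth bounded domain, and let $\Omega_c\subset\Omega$ be a neighborhood of its boundary. Consider
\[
q_{tt}=\Delta q-\beta q^3+\mathbf 1_{\Omega_c}u_p,\qquad q|_{\partial\Omega}=0,\qquad|u_p|_{L^2}\le1,
\]
on $X=H_0^1\times L^2$. This is a PDE analogue of the Duffing oscillator simulated in \cite{PGS}. Let $K=A=A_p$ be the linear wave generator, and let $\ell$ be the linear energy. The pair $(A,B)$ is exponentially stabilizable~\cite{Zua}.

Fix any $T,\alpha>0$; the horizon may be shorter than the time a wave needs to reach $\Omega_c$. For $\beta=0$ and small $\eps$, the interconnection is globally asymptotically stable by Theorem~\ref{thm:diss}. The ideal loop for $\beta=0$ is locally exponentially stable, by Theorem~\ref{thm:diss}(ii) and the last paragraph of the proof of Theorem~\ref{thm:main}. The cubic term is Lipschitz on bounded sets and of order $o(|\xi|)$. By Lemma~\ref{lem:suff}(ii) and Theorem~\ref{thm:main}, the interconnection is therefore locally exponentially stable for every $\beta$ and all small $\eps$.

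\subsection{Instability without the moving frame}
On the torus $\mathbb T^2=(\R/2\pi\mathbb Z)^2$ let $X=L^2(\mathbb T^2;\R^2)$ and $U=L^2(\mathbb T^2)$, and let $\Uad$ be the closed unit ball. Put $F=0$, $\ell=\frac12|\cdot|^2$ and
\begin{equation}\label{eq:example}
A_p=A=(\partial_1+\sqrt2\,\partial_2)I+J_0,\qquad J_0=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad Bu=\begin{bmatrix}0\\u\end{bmatrix}.
\end{equation}
This lossless pHs describes harmonic oscillators carried by a constant flow. Translations commute with $J_0$ and $BB^*$, and $J_0-\operatorname{diag}(0,1)$ is Hurwitz. So the feedback $-B^*$ stabilizes $(A,B)$ exponentially. By Theorem~\ref{thm:diss}, Assumption~\ref{ass:main} holds globally for all $T,\alpha$, and the controller with $K=A$ is globally stabilizing for small $\eps$.

The local hypothesis \eqref{eq:PGS} of \cite{PGS} also holds along solutions. Indeed, near zero the constraint is inactive, so the ideal loop is a translation combined with a constant $2\times2$ matrix. This matrix is Hurwitz by \eqref{eq:robust}, and its quadratic Lyapunov function can be integrated over $\mathbb T^2$.

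Nevertheless the original controller fails. The mechanism is phase lag at high frequencies, as in Datko's examples of destabilization by small delays~\cite{Datko}.

\begin{thm}\label{thm:counter}
For every $T>0$ there is $\alpha_0>0$ with the following property. For the plant \eqref{eq:example}, $0<\alpha<\alpha_0$ and $K=0$, the origin of \eqref{eq:loop} is Lyapunov unstable for every $\eps>0$.
\end{thm}
\begin{proof}
\emph{Step 1: separation of variables.} First drop the projection, so that \eqref{eq:loop} is linear. Let $k\in\mathbb Z^2$, $\omega=k_1+\sqrt2k_2$ and $\Sigma=\operatorname{diag}(0,1/\alpha)$. With $\zeta\in\mathbb T^2$ and $\xi\in\mathbb C^2$, we seek solutions
\begin{equation}\label{eq:mode}
x_p=e^{\sigma t/\eps+ik\cdot\zeta}\xi,\qquad(x,\lambda)=e^{\sigma t/\eps+ik\cdot\zeta+i\omega\tau}\bigl(\hat x(\tau),\hat\lambda(\tau)\bigr),\qquad\lambda_0=\lambda|_{\tau=0}.
\end{equation}
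The optimizer equations become
\begin{equation}\label{eq:bvp}
(1+\sigma)\hat x=\hat\lambda'-J_0\hat\lambda,\qquad(\sigma+\Sigma)\hat\lambda=\hat x'-J_0\hat x,\qquad\hat\lambda(T)=0,\qquad\xi=\hat x(0)-\sigma\hat\lambda(0).
\end{equation}
The plant equation becomes
\begin{equation}\label{eq:eig}
s\xi=J_0\xi+\Sigma\hat\lambda(0),
\end{equation}
with $s=\sigma/\eps-i\omega$.

System \eqref{eq:bvp} is the resolvent equation of the unconstrained optimizer for a single oscillator. By Lemma~\ref{lem:contr} with $K=0$ and $\eps=1$, that optimizer generates an exponentially stable semigroup. Hence \eqref{eq:bvp} has a unique solution for each $\xi$ when $\operatorname{Re}\sigma\ge0$. The right side of \eqref{eq:eig} then equals $M(\sigma)\xi$, where the $2\times2$ matrix $M$ is bounded and continuous on $\operatorname{Re}\sigma\ge0$ and holomorphic in the interior. It depends on neither $\eps$ nor $\omega$.

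\emph{Step 2: for a suitable $\nu>0$ and all small $\alpha$, the matrix $M(i\nu)$ has an eigenvalue with positive real part.} Let $\sigma=i\nu$ and $m=1+\sigma$. Let $r_0$ be the square root of $c_1=1+m\sigma$ with positive real part, and put
\[
s_0=-\frac1{m\sigma+r_0\coth(r_0T)} .
\]
Since $c_1=(\frac12+i\nu)^2+\frac34$, we have $r_0=\frac12+i\nu+O(1/\nu)$. Hence $\coth(r_0T)$ stays bounded, and $\nu^2s_0\to1$ as $\nu\to\infty$. Fix $\nu$ so large that $s_0$ is defined and $\operatorname{Re}s_0>0$. We show that an eigenvalue of $M(i\nu)$ tends to $s_0$ as $\alpha\to0$.

Eliminating $\hat x$ from \eqref{eq:bvp} gives
\[
\hat\lambda_1''-2\hat\lambda_2'=c_1\hat\lambda_1,\qquad\hat\lambda_2''+2\hat\lambda_1'=(c_1+m/\alpha)\hat\lambda_2 .
\]
The characteristic equation is $(r^2-c_1)(r^2-c_1-m/\alpha)+4r^2=0$. For small $\alpha$ it has four distinct roots $\pm r_1,\pm r_2$, with $r_1\to r_0$, $\alpha r_2^2\to m$ and $\operatorname{Re}r_2\to\infty$. A basis of solutions is
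\[
e^{\pm r_1\tau}\begin{bmatrix}1\\ \frac{\pm2r_1}{c_1+m/\alpha-r_1^2}\end{bmatrix},\qquad
\alpha e^{-r_2\tau}\begin{bmatrix}\frac{-2r_2}{r_2^2-c_1}\\1\end{bmatrix},\qquad
\alpha e^{r_2(\tau-T)}\begin{bmatrix}\frac{2r_2}{r_2^2-c_1}\\1\end{bmatrix}.
\]
Given a solution $\hat\lambda$, put $\xi=m^{-1}(\hat\lambda'(0)-J_0\hat\lambda(0))-\sigma\hat\lambda(0)$. A number $s$ is an eigenvalue of $M(\sigma)$ if the four functionals
\[
\hat\lambda_1(T),\qquad s\xi_1-\xi_2,\qquad\alpha^{-1}\hat\lambda_2(0)-\xi_1-s\xi_2,\qquad\alpha^{-1}\hat\lambda_2(T)
\]
vanish on a nonzero solution. Here $\xi\ne0$ follows from uniqueness in \eqref{eq:bvp}.

On the last two basis functions, $\hat\lambda$ and $\hat\lambda'$ are $O(\alpha^{1/2})$. So the functionals tend to $(0,0,1,0)$ and $(0,0,0,1)$, respectively. On the first two basis functions all four functionals converge, and the first two have the limits $e^{\pm r_0T}$ and $s(\pm r_0/m-\sigma)-1/m$. The determinant of the resulting $4\times4$ matrix is a polynomial in $s$ of degree at most two. It converges coefficientwise to
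\[
-\frac2m\Bigl[s\bigl(r_0\cosh(r_0T)+m\sigma\sinh(r_0T)\bigr)+\sinh(r_0T)\Bigr].
\]
This polynomial has the simple root $s_0$. Hurwitz's theorem proves the claim and determines $\alpha_0$.

\emph{Step 3: choice of the frequency.} Fix $\alpha<\alpha_0$ and any $\eps>0$. The function
\[
\varrho\mapsto\max\operatorname{Re}\operatorname{spec}M(\varrho+i\nu)-\varrho/\eps
\]
is continuous, positive at $0$, and negative for large $\varrho$. So it has a zero $\varrho>0$. For a suitable real $\omega=\omega_0$, the point $\varrho+i\nu$ is then a zero of
\[
\sigma\mapsto\det\bigl((\sigma/\eps-i\omega)I-M(\sigma)\bigr).
\]
This holomorphic function is not identically zero, as $M$ is bounded. By Hurwitz's theorem it has a zero with $\operatorname{Re}\sigma>0$ for every $\omega$ near $\omega_0$. The numbers $k_1+\sqrt2k_2$ with $k\ne0$ are dense in $\R$. We thus obtain a nonzero solution \eqref{eq:mode} with $\operatorname{Re}\sigma>0$ and $k\ne0$.

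\emph{Step 4: the constraint.} Let $z$ be the real part of this solution. Since $k\ne0$, we have $|z(t)|=e^{t\operatorname{Re}\sigma/\eps}|z(0)|>0$. Also $\sup_\tau|\alpha^{-1}B^*\lambda(t,\tau)|\le C_2|z(t)|$ for some $C_2>0$. Every multiple of $z$ therefore solves the constrained system \eqref{eq:loop} as long as its norm is at most $1/C_2$. Hence there are arbitrarily small initial values whose solutions reach the norm $1/C_2$.
\end{proof}

\begin{rem}
Each pair $\pm k\ne0$ defines a four-dimensional invariant subplant of \eqref{eq:example}. Let $\alpha<\alpha_0$. With $K=A$, one threshold $\eps^\star$ serves all these plants. With $K=0$, every $\eps>0$ fails for one of them. So the dependence of the threshold in \cite{PGS} on the plant's Lipschitz constant is a property of the controller and cannot be removed by a better proof.
\end{rem}

\section{Conclusion}

We extended the stability theorem of \cite{PGS} to three classes of semilinear plants in Hilbert spaces, under a weaker hypothesis on the ideal feedback. The original controller suffices under smoothing or compactness conditions. For hyperbolic plants it can fail at every speed, and a skew-adjoint correction restores the theorem for bounded perturbations of lossless generators. For linear dissipative plants in these classes, with energy cost and a bounded neighborhood of zero as input set, exponential stabilizability gives global stability for every horizon once the optimizer is fast enough. Our results do not cover unbounded input operators, state constraints, or boundary-damped hyperbolic plants with a noncompact input operator.

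\end{document}
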